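# Team Size and Minimum Time for Escort-Assisted Evasion from Any Number of Sensing-Limited Pursuers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader must travel a distance $D$ through an arbitrary finite field of pursuers in the plane. Each pursuer waits until an escort comes within its sensing radius $r$ and then follows that escort by pure pursuit. All agents have the same top speed $v$, escorts are captured at a fixed distance $\rho\in(0,r/2)$, and the team starts in a clear disc of radius $a$. We prove that, as $a/r$ and $D/a$ tend to infinity, the worst-case number of escorts required is $(1+o(1))\,\pi\ln(D/a)/\Phi(r/\rho)$ for an explicit elementary function $\Phi$. If the number $k$ of escorts exceeds this threshold by a fixed factor, the worst-case minimum time is of order $(D+D^2/(k^2r))/v$. Neither law depends on the number of pursuers. The upper bounds come from an open-loop plan that works for every field and loses no escort. The lower bounds hold even if the field is known and escorts may be sacrificed.

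## I. Introduction

A threat that reacts only to what it senses can be moved out of the way. One vehicle lets itself be detected and draws the threat off, and a second vehicle uses the opening. A mission planner who relies on this tactic must decide how many supporting vehicles to send and how much time to allow, often without knowing how many threats there are.

Faysal *et al.* [1] studied the tactic for one leader, one escort, and one pursuer of equal speeds, following earlier work on sensing-limited pursuit [2]. Their escort flees along a ray, and they showed that an obstructed leader then follows a straight–boundary–straight path. They named feedback pursuit, unequal speeds, and multiple escorts and pursuers as open directions. In these directions, feasibility itself is in question. Many pursuers can surround the leader, and an escort that maneuvers to collect them loses range, irreversibly, to those already following it.

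Classical results on many pursuers do not settle the matter. Coordinated pursuers capture an equally fast evader that they surround [3]. A faster evader avoids point capture by finitely or even countably many pursuers [4], [5], but without a clearance independent of their number. Spiral paths have been used to herd many agents with one [6], and sacrificial agents have been used to learn engagement zones [7]. The closest work in technique is that of Alexander, Bishop, and Ghrist [8], who showed that an equal-speed pursuit curve without capture has total curvature $O(\sqrt t)$. Our Lemma 1 is a planar form of their estimate. We also use an inequality conjectured by Tabachnikov and proved by Lagarias and Richardson [9].

We make three contributions, all for planar pure pursuers that stay with the escort that triggered them. The first two assume equal speeds, $0<\rho<r/2$, and large $a/r$ and $D/a$. First, we find the worst-case number of escorts, including its leading constant. It is logarithmic in the distance, however dense the field is. Second, we find the order of the worst-case minimum time above this threshold. In particular, order $\sqrt{D/r}$ escorts are necessary and sufficient for a travel time of order $D/v$. Third, we show that this regime is critical. Given a large enough clear disc, one escort suffices if it has any speed advantage or if $\rho=0$. At least order $D/r$ escorts are needed if they are slower than the pursuers, or if speeds are equal and $\rho>r/2$.

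Section II states the problem, and Section III analyzes one escort and one pursuer. Section IV constructs the plan, and Section V proves the matching lower bounds. Section VI treats other speeds and capture radii, Section VII evaluates the constant, and Section VIII concludes.

## II. Problem Formulation

A leader $L$ and $k$ escorts start at the origin of $\mathbb R^2$ and move with speed at most $v$. The goal $\mathbf x_g$ is at distance $D>a$. A *field* is a finite set of initial pursuer positions in $\{\|\mathbf x\|>a\}$. Its size and density are unrestricted. Collisions within either side are ignored. We write $\mathbf u_\alpha=(\cos\alpha,\sin\alpha)^\top$.

### A. Engagement and Capture

A pursuer is *dormant*, and stationary, until an escort first comes within distance $r$. That escort *engages* it, with ties broken arbitrarily. The pursuer then becomes a *follower* of that escort:
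$$
\dot{\mathbf x}_P=v\,\frac{\mathbf x_E-\mathbf x_P}{\|\mathbf x_E-\mathbf x_P\|}.
$$
An escort is *captured* and removed when any pursuer comes within distance $\rho<r$. Our results do not depend on what its followers do afterward.

A *plan* is a choice of trajectories for the team on $[0,t_f]$ with $\mathbf x_L(t_f)=\mathbf x_g$. As in [1], fix a safety radius $R>r$. A plan is *safe* for a field if the leader stays at distance at least $R$ from every pursuer on $[0,t_f]$. A safe plan is allowed to lose escorts.

### B. Team Size and Minimum Time

Let $k^\star$ be the least $k$ for which every field admits a safe plan. Let $T^\star(k)$ be the supremum, over fields, of the infimum of $t_f$ over safe plans. For $y,Y\ge2$ define
$$
\delta(y)\triangleq1-\frac{2\sqrt{y-1}}{y},\qquad \Phi(Y)\triangleq\int_2^Y\delta(y)\,dy .
$$
Explicitly,
$$
\Phi(Y)=Y+2-\pi-4\sqrt{Y-1}+4\arctan\sqrt{Y-1}.
$$
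The function $\delta$ is increasing and $1$-Lipschitz, with $\delta(2)=0$ and
$$
(1-\delta(y))^2+(1-2/y)^2=1. \tag{1}
$$
We will compare $k^\star$ and $T^\star(k)$ with
$$
k_c\triangleq\frac{\pi\ln(D/a)}{\Phi(r/\rho)},\qquad T_k\triangleq\frac1v\Bigl(D+\frac{D^2}{k^2r}\Bigr).
$$
In all lemmas and proofs we take $r=v=1$. Unless stated otherwise, $Y=1/\rho$.

## III. Pursuit of a Single Escort

Consider a follower with heading $\theta$ and range $d$, so that $\mathbf x_E=\mathbf x_P+d\,\mathbf u_\theta$. Differentiation gives
$$
(1+\dot d)^2+d^2\dot\theta^2=\|\dot{\mathbf x}_E\|^2. \tag{2}
$$
For an engagement at time $\tau$, let $\mathbf w\triangleq\mathbf x_P(\tau)-\mathbf x_E(\tau)$. This is a unit vector.

**Lemma 1 (Cost of Turning).** *The range is nonincreasing, and $\frac{d}{dt}(1/d)\ge\frac12\dot\theta^2$. If $\int_I(|\dot\theta|+|\dot d|)\le\zeta$ on an interval $I$, and $\mathbf u$ is any value of $\mathbf u_\theta$ on $I$, then*
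$$
\|\mathbf x_E(t)-\mathbf x_E(t')-(t-t')\mathbf u\|\le\zeta(|t-t'|+1),\qquad t,t'\in I. \tag{3}
$$

*Proof.* By (2), $-2\dot d\ge d^2\dot\theta^2$, which gives the first two claims. On $I$ we have $\|\dot{\mathbf x}_P-\mathbf u\|\le\zeta$. Since $d\le1$, the vector $d\,\mathbf u_\theta$ changes by at most $\zeta$. This gives (3). ∎

**Lemma 2 (No Head-On Engagement).** *Let $\Lambda\ge1$, $1\le y\le Y$, and $\epsilon\le1/(2Y)$. Suppose a pursuer engaged at time $\tau$ has $d\ge1/y$ on $[\tau,\tau+\Lambda]$. Suppose also that $\|\mathbf x_E(t)-\mathbf x_E(\tau)-(t-\tau)\mathbf u\|\le\epsilon$ on this interval, for a unit vector $\mathbf u$. Then*
$$
\mathbf u^\top\mathbf w\le1-\frac2y+\frac1\Lambda+8Y\Lambda\epsilon .
$$

*Proof.* Put $\mathbf z=\mathbf x_E(\tau)+(t-\tau)\mathbf u-\mathbf x_P$ and $\mathbf n=\mathbf z/\|\mathbf z\|$. Then $\dot{\mathbf z}=\mathbf u-\mathbf u_\theta$ and $\|\mathbf n-\mathbf u_\theta\|\le2Y\epsilon$. Since $(\mathbf n+\mathbf u)^\top(\mathbf u-\mathbf n)=0$, the function $Q=\|\mathbf z\|+\mathbf u^\top\mathbf z$ satisfies $|\dot Q|\le4Y\epsilon$.

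The norm $\|\mathbf z\|$ starts at $1$, stays positive, and has derivative at most $\mathbf u^\top\mathbf n-1+2Y\epsilon$. Hence $1-\mathbf u^\top\mathbf n\le1/\Lambda+2Y\epsilon$ at some time in the interval. At that time,
$$
Q\ge(1/y-\epsilon)(2-1/\Lambda-2Y\epsilon)\ge2/y-1/\Lambda-4Y\epsilon .
$$
The claim follows because $Q(\tau)=1-\mathbf u^\top\mathbf w$. ∎

For the converse, let the escort have heading $\psi$ and constant speed $1+\sigma$. We have $\sigma=0$ until Section VI. Define
$$
\kappa=\dot\psi,\qquad s=\tan\frac{\psi-\theta}{2},\qquad W=\frac{1+s^2}{d}.
$$
From $\dot d=(1+\sigma)\cos(\psi-\theta)-1$ and $d\dot\theta=(1+\sigma)\sin(\psi-\theta)$ we obtain
$$
\dot s=\frac{1+s^2}{2}\kappa-\frac{(1+\sigma)s}{d},\qquad \dot W=\Bigl(\kappa s-\frac\sigma d\Bigr)W. \tag{4}
$$
For $\kappa=\sigma=0$, this is the classical invariant of the pursuit curve [10]. Note that $d\ge1/W$, and that $W=2/(1-\mathbf u_\psi^\top\mathbf w)$ at engagement.

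**Lemma 3 (Survival Along Gentle Paths).** *Given $Y$ and $\eta>0$, there is $\zeta>0$ with the following property. Let an escort move at unit speed on $[\tau,t_f]$ with piecewise smooth heading, $|\kappa|\le\zeta$, and heading jumps of total size at most $\zeta$. If a pursuer engaged at time $\tau$ satisfies*
$$
W(\tau)+\frac12\int_\tau^{t_f}\kappa^2\,dt\le Y-\eta,
$$
*then its range exceeds $1/Y$ on $[\tau,t_f]$.*

*Proof.* Work up to the first time at which $W\ge Y$, and let $\zeta\to0$. The quantities $W$, $s$, and $1/d$ are bounded, so the jumps change $s$ and $W$ by $O(\zeta)$ in total.

By (4), $W$ changes by $O(\zeta^{1/2})$ during the first $\zeta^{-1/2}$ time units. Also $\frac{d}{dt}|s|\le-|s|+O(\zeta)$, so $s=o(1)$ afterward. From then on, $V=2W-1/d$ satisfies $W\le V\le W+o(1)$. Maximizing over $s/d$ gives
$$
\dot V=2\kappa(1+s^2)\frac sd-\frac{2}{1+s^2}\Bigl(\frac sd\Bigr)^2\le\frac12(1+s^2)^3\kappa^2 .
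$$
Therefore $W\le Y-\eta+o(1)$ throughout, and $W$ never reaches $Y$. ∎

## IV. Trajectory Construction

The escorts will run counterclockwise around a ring centered at the leader. The ring first expands and then translates to the goal. It moves slowly enough that every pursuer is engaged from the side.

### A. Engagement by a Moving Ring

**Lemma 4 (Oblique Engagement).** *Let $2\le y\le Y$. Suppose escorts run counterclockwise on the circle with center $\mathbf x_L(t)$ and radius $A(t)$, with angular gaps at most $\gamma$, and*
$$
(\|\dot{\mathbf x}_L\|+|\dot A|)\,\gamma A\le\delta(y). \tag{5}
$$
*Suppose $1/A$, $|\dot A|$, $\|\dot{\mathbf x}_L\|$, and $|\sigma|$ are at most $\zeta$. Suppose also that initially all dormant pursuers are farther than $A+1$ from the center. Then, for small $\zeta$, dormant pursuers remain outside the ring, and every engagement by an escort on the ring has $W\le y+o(1)$ as $\zeta\to0$, uniformly in $y$.*

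*Proof.* For a dormant pursuer at $\mathbf x$, put $f=\|\mathbf x-\mathbf x_L\|-A$, and consider times before $f$ first vanishes. Initially $f\ge1$. Also $f\ge1$ whenever an escort has the same polar angle about $\mathbf x_L$ as $\mathbf x$, because their distance is then $f$.

Each escort gains polar angle on $\mathbf x$ at rate $(1+o(1))/A$. An interval with no such alignment therefore has $\int dt/A\le(1+o(1))\gamma$. By (5), $f$ drops by at most $\delta(y)+o(1)$ on it. Thus $f\ge1-\delta(y)-o(1)>0$ up to engagement.

At engagement, $f=\mathbf n^\top\mathbf w+O(1/A)$, where $\mathbf n$ is the outward normal at the escort. The escort's heading is tangential up to $o(1)$. By (1), $\mathbf u_\psi^\top\mathbf w\le1-2/y+o(1)$, which is the claim. ∎

Now assume $Y>2$, $\xi\in(0,1)$, $a\ge C$, $D\ge Ca$, and $k\ge(1+\xi)k_c$. We may assume $k\le\sqrt D$, since $\lfloor\sqrt D\rfloor\ge(1+\xi)k_c$ for large $C$ and surplus escorts can stay with the leader. Fix $\eta>0$ so small that $Y-3\eta>2$ and
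$$
\Phi(2+\eta)+\frac{\Phi(Y)}{1+\xi}<\Phi(Y-3\eta). \tag{6}
$$
For a large constant $C_0$, set
$$
\bar A=C_0D/k\ge C_0k,\qquad A_0=\min\{a-1,\bar A\},\qquad A_i=2^iA_0 .
$$
Let $n$ be the least index with $A_n\ge\bar A$. Then $A_n<2\bar A$. For large $C$ we have $k\ge4C_0$, and hence $2^n\le D/a$. In the rest of this section, $o(1)$ denotes a quantity made arbitrarily small by taking first $C_0$ and then $C$ large.

### B. Expansion

The leader waits at the origin. The ring carries $k$ equally spaced *slots* moving at unit speed. Escorts without a slot wait with the leader.

Stage $i$, for $0\le i<n$, takes the radius from $A_i$ to $A_{i+1}$. Its occupied slots form a maximal set with pairwise angular separation at least $A_i^{-1/2}$ that contains the previously occupied slots. The largest gap $\gamma_i$ then satisfies
$$
A_i^{-1/2}\le\gamma_i\le2\pi/k+3A_i^{-1/2}. \tag{7}
$$
Put $y_0=2+\eta$. Given $y_i$, put $\delta_i=\delta(y_i)$ and expand according to
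$$
\dot A=\frac{\delta_i}{\gamma_iA}\le A_i^{-1/2}.
$$
On reaching $A_{i+1}$, hold the radius fixed for two laps. The first lap engages every dormant pursuer within distance $1$ of the ring. During the second, the escorts needed next move out radially at unit speed and meet their slots as the lap ends. They engage nobody on the way. The first occupants reach the initial ring radially as well.

During expansion, an escort at polar angle $\phi$ has $A\dot\phi=(1-\dot A^2)^{1/2}$ and $\psi=\phi+\arccos\dot A$. Since $\ddot A=-\dot A^2/A$, we get $\kappa=A^{-1}(1-\dot A^2)^{-1/2}$. Hence
$$
J_i\triangleq\frac12\int_{\text{stage }i}\kappa^2\,dt=(1+o(1))\frac{\gamma_i\ln2}{2\delta_i}+\frac{\pi}{A_i}.
$$
Define $y_{i+1}=y_i+J_i$. Because $\delta_i\ge\delta_0>0$ and $J_i=o(1)$, we have $\Phi(y_{i+1})-\Phi(y_i)=(1+o(1))\delta_iJ_i$. Summing and using (7),
$$
\Phi(y_n)-\Phi(y_0)\le(1+o(1))\frac{\pi n\ln2}{k}+o(1)\le\frac{\Phi(Y)}{1+\xi}+o(1).
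$$
By (6),
$$
y_n\le Y-3\eta. \tag{8}
$$

### C. Translation

All $k$ slots are filled for the last stage, and the radius stays at $A_n$. The leader moves straight to the goal at speed
$$
\nu=\frac{\delta_0k}{4\pi A_n}\le\frac1{C_0}.
$$
Measure $\phi$ from the direction of the goal. Unit speed requires
$$
A_n\dot\phi=\nu\sin\phi+\sqrt{1-\nu^2\cos^2\phi},\qquad\psi=\phi+\arccos(\nu\cos\phi).
$$
The equation for $\phi$ is autonomous, so time lags between escorts are preserved. The angular gaps therefore stay between $\pi/k$ and $4\pi/k$, and (5) holds with $y=y_0$. Also $\kappa=(1+o(1))/A_n$, so
$$
\frac12\int_{\text{translation}}\kappa^2\,dt\le\frac{D}{\nu A_n^2}\le\frac{4\pi}{\delta_0C_0}\le\eta. \tag{9}
$$

**Theorem 1 (One Plan for Every Field).** *Assume equal speeds, $0<\rho<r/2$, and $\xi\in(0,1)$. There is $C=C(\xi,\rho/r,R/r)$ such that, if $a\ge Cr$, $D\ge Ca$, and $k\ge(1+\xi)k_c$, then a single plan is safe for every field, loses no escort, and has $t_f\le CT_k$.*

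*Proof.* Use the plan above. By (8) and induction, Lemma 4 applies to every stage. On the ring, the curvature is $O(1/A_0)$ and the heading jumps total $O(A_0^{-1/2}+\nu)$. Both are $o(1)$.

A pursuer engaged in stage $i$ has $W\le y_i+o(1)$. By (9), the remaining value of $\frac12\int\kappa^2$ is at most $y_n-y_i+\eta$. By (8), the sum is at most $Y-\eta$. The same bound holds for engagements during translation. By Lemma 3, no escort is captured by its own followers.

Followers stay within distance $1$ of their escorts. Slots that are occupied or about to be occupied are at least $10$ apart. A joining escort is either more than $2$ from the ring or within $4$ of its slot. So no escort is captured by another's followers. Every pursuer stays at distance at least $A_0-1\ge R$ from the leader and the waiting escorts.

Stage $i$ lasts $O(A_i^2)$, and translation lasts $D/\nu=O(D\bar A/k)$. The total time is $O(D^2/k^2)$. If the team was first reduced to $\lfloor\sqrt D\rfloor$ escorts, this is $O(D)$. ∎

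## V. Lower Bounds

Fix $Y>2$ and $\eta\in(0,\frac12)$. Let $a\ge2$ and $D\ge6a$, and let $k$ be large. In this section, $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ and depend only on $Y$ and $\eta$. Take $h=1/k$ and the field
$$
\mathcal F=\{\mathbf x\in h\mathbb Z^2:\ a<\|\mathbf x\|\le D+1\}.
$$
Every point with norm in $[a+1,D]$ is within $h$ of $\mathcal F$.

Consider any safe plan. A pursuer within $h$ of the goal must be engaged. Hence there is a first time $T_0\le t_f$ at which an escort has norm $D-2$. We work on $[0,T_0]$. Let $\mathcal K(t)$ be the convex hull of the disc $\{\|\mathbf x\|\le a+2\}$ and all escort positions up to time $t$. We will show that $\mathcal K$ can grow only as fast as the escorts turn.

### A. Phases

From an escort's first engagement until its capture or $T_0$, consider the largest value of $1/d$ among its followers. This quantity is continuous and nondecreasing, starts at $1$, and is at most $Y$. Cut the time interval when it first reaches $1+\eta,1+2\eta,\dots$, and call the pieces *phases*. The team has $O(k)$ phases in all.

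The *reference pursuer* of a phase $p$ is a nearest follower at the start of $p$. Its value of $1/d$ grows by at most $\eta$ during $p$. By Lemma 1, its heading $\theta_p$ satisfies
$$
\int_p\dot\theta_p^2\,dt\le2\eta. \tag{10}
$$
If $p$ is the $l$th phase of its escort, define
$$
\hat y_p=\max\{1+l\eta,2\}+\eta,\qquad\delta_p=\delta(\hat y_p),\qquad c_p=1-2/\hat y_p .
$$
Then $\delta_p\ge\delta(2+\eta)>0$. Comparing a Riemann sum with its integral gives
$$
\eta\sum_p\delta_p\le k\,(\Phi(Y)+C_Y\eta), \tag{11}
$$
where $C_Y$ depends only on $Y$. During $p$, all followers of the escort have range at least $1/y$, where $y=\min\{1+l\eta,Y\}$. With $b=\eta/(Y+1)^2$,
$$
\max\{0,\,1-2/y\}\le c_p-2b. \tag{12}
$$

### B. Growth of the Explored Region

**Lemma 5 (Square-Root Growth).** *For $0\le t'\le t''\le T_0$, every point of $\mathcal K(t'')$ is within $O\bigl(k(1+\sqrt{t''-t'})\bigr)$ of $\mathcal K(t')$.*

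*Proof.* Set $\Lambda=2Y$ and $\zeta=1/(100Y^4)$, so that $h\le\zeta$ for large $k$. Restrict each phase to $[t',t'']$. Cut it into *legs* each time $\int(|\dot\theta|+|\dot d|)$ for its reference pursuer grows by $\zeta$. By (10) and the Cauchy–Schwarz inequality, the number of legs is $m=O(k(1+\sqrt{t''-t'}))$.

Call an engagement at time $\tau$ *regular* if $[\tau-\Lambda,\tau+\Lambda]$ lies in one leg of the engaging escort. Let $\mathbf u$ be a reference heading on that leg. Lemma 2 with $y=Y$ and $\epsilon=\zeta(\Lambda+1)$ gives $\mathbf u^\top\mathbf w\le1-1/Y$. By (3),
$$
\|\mathbf x_P(\tau)-\mathbf x_E(\tau-1)\|\le\|\mathbf u+\mathbf w\|+2\zeta\le2-\frac1{2Y}+2\zeta. \tag{13}
$$

We build a chain backward in time, starting from any escort position $\mathbf q_0$ at a time $t_0\le t''$. Given $(\mathbf q_n,t_n)$, stop if $\|\mathbf q_n\|\le a+2$ or $t_n\le t'$. In either case $\mathbf q_n\in\mathcal K(t')$. Otherwise choose a field point within $h$ of $\mathbf q_n$. The escort at $\mathbf q_n$ was within distance $1$ of this point at time $t_n-1+h$, so the point is engaged at some time $\tau_n\le t_n-1+h$. Let $\mathbf q_{n+1}$ be the position of the engaging escort at time $t_{n+1}=\tau_n-1$.

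Each step has $t_n-t_{n+1}\ge2-h$ and $\|\mathbf q_n-\mathbf q_{n+1}\|\le2+h$. Thus
$$
\lambda_n\triangleq(1-2\zeta)(t_n-t_{n+1})-\|\mathbf q_n-\mathbf q_{n+1}\|\ge-6\zeta .
$$
If the engagement in step $n$ is regular, (13) gives $\lambda_n\ge1/(2Y)-8\zeta\ge6\zeta$.

The times $\tau_n$ are at least $1$ apart. In every irregular step except possibly the last step, $\tau_n$ is within $\Lambda$ of an endpoint of a leg. So there are $O(m+1)$ irregular steps.

Let $n$ be the first regular step, and let $n'$ be the last regular step on the same leg. Both $\mathbf q_{n+1}$ and $\mathbf q_{n'+1}$ lie on that leg. By (3) and the triangle inequality,
$$
\lambda_{n+1}+\dots+\lambda_{n'}\le0 .
$$
Hence, among steps $n+1,\dots,n'$, the regular steps are no more numerous than the irregular ones. Repeat from the first regular step after $n'$. No leg is selected twice, so the chain has $O(m+1)$ steps. Each has length at most $3$. Taking convex hulls completes the proof. ∎

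The leading constant requires a sharper estimate. Let $\Pi(t)$ be the perimeter of the $2$-neighborhood of $\mathcal K(t)$.

**Lemma 6 (Perimeter Gained per Turn).** *For $0\le t'\le t''\le T_0$, let $\Theta_p=\int_{p\cap[t',t'']}|\dot\theta_p|\,dt$. Then*
$$
\Pi(t'')-\Pi(t')\le(1+o(1))\sum_p\delta_p\Theta_p+O(k^{20}).
$$

*Proof.* Fix a unit vector $\mathbf e$, regarded as vertical, and call $\mathbf e^\top\mathbf x$ the *height* of $\mathbf x$. Let $H(t)$ be the greatest height in $\mathcal K(t)$. This function is nondecreasing and $1$-Lipschitz. All estimates below are uniform in $\mathbf e$.

*Step 1: Epochs and blocks.* Cut $[t',t'']$ at all endpoints of phases. Cut it also whenever $1/d$ for a reference pursuer has grown by a further $k^{-16}$ within its phase. This gives $O(k^{17})$ *epochs*.

Put $M=k^4$. On any window of length at most $2M$ in an epoch, Lemma 1 shows that each reference heading varies by $O(k^{-6})$. The corresponding escort is within $O(k^{-2})$ of straight unit-speed motion on the window. Consider an engagement in phase $p$ at least $M$ from the ends of the epoch, and let $\mathbf u$ be the reference heading at that time. Lemma 2 with $\Lambda=k$, together with (12), gives
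$$
\mathbf u^\top\mathbf w\le c_p-2b+o(1). \tag{14}
$$

Discard the first and last $2M$ time units of each epoch, or the whole epoch if it is shorter than $4M$. Divide the rest into *blocks* $[t^-,t^+]$, where $t^+$ is the first time at which $H=H(t^-)+k^2$. Discard the final incomplete block. By Lemma 5, $H$ grows by $O(k^3)$ on the discarded parts of an epoch, and so by $O(k^{20})$ on all discarded parts.

*Step 2: Each block requires many crossings.* At time $t^+$, some escort is at a point of height $H(t^+)$. Let $\ell$ be the vertical line through this point, and let $\mathbf x_0$ be a field point within $h$ of the point.

Suppose $\mathbf x_i$ is a field point within $h$ of $\ell$, has height greater than $H(t^-)+3$, and is engaged at a time $\tau_i\le t^+$. The engaging escort is then higher than $H(t^-)+2$, so $\tau_i>t^-$. Let $p_i$ be its phase and $\mathbf u$ its reference heading at $\tau_i$. By Lemma 5, its height on $[\tau_i-M,\tau_i+M]$ is at most $H(t^-)+O(k^3)$. Its motion on this window is nearly straight, so $|\mathbf e^\top\mathbf u|=O(1/k)$.

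The escort therefore crosses $\ell$ at a time $t_i=\tau_i+\mathbf u^\top\mathbf w+o(1)$, at a height $z_i\ge\mathbf e^\top\mathbf x_i-1-o(1)$. In particular $t^-<t_i<t^++2$. By (14),
$$
\bar t_i\triangleq t_i-c_{p_i}\le\tau_i-2b+o(1).
$$
Let $\mathbf x_{i+1}$ be a field point within $h$ of the point of $\ell$ at height $z_i+1-\delta_{p_i}$. For $0\le t\le1$, identity (1) shows that its squared distance from the escort at time $\bar t_i+t$ is
$$
1-2c_{p_i}t+t^2+o(1).
$$
Since $c_{p_i}\ge2b$, this point is engaged at a time $\tau_{i+1}\le\bar t_i+o(1)$.

Thus $\tau_i$ and $\bar t_i$ each decrease by at least $b$ per step, while the height of $\mathbf x_i$ decreases by at most $\delta_{p_i}+o(1)$. As $\tau_i>t^-$, the process must reach a point of height at most $H(t^-)+3$, where it stops. The $\delta_p$ are bounded below, so the crossings found satisfy
$$
\sum_i\delta_{p_i}\ge(1-o(1))k^2. \tag{15}
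$$

*Step 3: Repeated crossings require loops.* Let $t_i<t_j$ be consecutive among the crossing times belonging to one phase. Then $t_j-t_i=\bar t_j-\bar t_i\ge b$. The escort moves nearly horizontally and straight for time $M$ on either side of each crossing, so in fact $t_j-t_i>M$.

The reference pursuer is within $1$ of $\ell$ at $t_i$ and $t_j$, and is at distance $(1+o(1))M$ from $\ell$ at $t_i+M$. Its heading is therefore vertical at some time $t\in(t_i,t_j)$, which must be more than $M$ from both endpoints. On $[t-M,t+M]$ its height changes by more than $M$.

Its height exceeds $H(t^-)$ at $t_i$ and $t_j$, and is at most $H(t^-)+k^2+3$ between them. Its minimum height on $[t_i,t_j]$ is therefore below $H(t^-)-2$. This minimum is attained more than $2$ from both endpoints, so it is a local minimum in $(t^-,t^+)$.

Every crossing, apart from one per phase, thus yields a distinct local minimum in the block. At most $k$ phases meet the block, so the exceptions remove at most $k$ from (15). Let $N_p(\mathbf e)$ count the local minima of the reference pursuer's height in the interior of $p\cap[t',t'']$. Summing over blocks,
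$$
H(t'')-H(t')\le(1+o(1))\sum_p\delta_pN_p(\mathbf e)+O(k^{20}). \tag{16}
$$

*Step 4: Integration over directions.* Let $Z_p(\mathbf e)$ count the times in $p\cap[t',t'']$ at which $\mathbf e^\top\mathbf u_{\theta_p}=0$. There is a critical point between any two local minima, so $N_p\le(Z_p+1)/2$. Banach's indicatrix formula for the Lipschitz function $\theta_p$ gives $\int_0^{2\pi}Z_p(\mathbf u_\alpha)\,d\alpha=2\Theta_p$. By Cauchy's perimeter formula, the integral of $H$ over all directions is $\Pi-4\pi$. Integrating (16) proves the lemma. ∎

### C. Team Size and Travel Time

We use the following theorem of Lagarias and Richardson [9]. *If a closed rectifiable plane curve lies in the interior of a bounded convex set of perimeter $\Pi$, then its total absolute curvature is at least $2\pi/\Pi$ times its length.*

Consider a unit-speed arc in such a set, with heading $\theta$ and total turning $\Theta$. Closing it by a chord adds at most $2\pi$ to its curvature, so its length is at most $\Pi(\Theta+2\pi)/(2\pi)$. By the Cauchy–Schwarz inequality,
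$$
\int\dot\theta^2\,dt\ge\frac{2\pi}{\Pi}\,\frac{\Theta^2}{\Theta+2\pi}\ge\frac{2\pi}{\Pi}(\Theta-2\pi). \tag{17}
$$

**Theorem 2 (Matching Lower Bounds).** *Assume equal speeds, $0<\rho<r/2$, and $\xi\in(0,1)$. There is $C=C(\xi,\rho/r)$ such that the following hold whenever $a\ge2r$ and $D\ge Ca$.*

1. *If $k\le(1-\xi)k_c$, some field admits no safe plan.*
2. *For every $k\ge1$, $T^\star(k)\ge T_k/C$.*

*Proof.* Extra escorts can wait at the origin. For the first claim we may therefore take $k=\lfloor(1-\xi)k_c\rfloor$, which is large when $C$ is. Suppose $\mathcal F$ admits a safe plan.

The function $\Pi$ is continuous and nondecreasing, with $\Pi(0)=2\pi(a+4)$ and $\Pi(T_0)\ge2D$. Put
$$
\Pi_0=\max\{\Pi(0),k^{21}\},\qquad\Pi_i=(1+\eta)^i\Pi_0 .
$$
For large $C$ we have $\Pi_0\le2D$. Let $n$ be the largest index with $\Pi_n\le2D$.

For $i<n$, consider the interval between the first times at which $\Pi$ equals $\Pi_i$ and $\Pi_{i+1}$. On this interval, Lemma 6 gives
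$$
\sum_p\delta_p(\Theta_p-2\pi)\ge(1-o(1))\,\eta\Pi_i .
$$
The reference pursuers stay within $1$ of $\mathcal K$, so (17) applies with perimeter $\Pi_{i+1}$. The interval thus contributes at least $(1-o(1))\,2\pi\eta/(1+\eta)$ to $\sum_p\delta_p\int_p\dot\theta_p^2$. Summing over $i$ and using (10) and (11),
$$
(1-o(1))\frac{\pi\eta n}{1+\eta}\le k\,(\Phi(Y)+C_Y\eta).
$$
Since $\ln(D/a)\le(n+1)\eta+O(\ln k)$, it follows that
$$
\pi\ln(D/a)\le(1+\eta+o(1))\,k\,(\Phi(Y)+C_Y\eta).
$$
Taking first $\eta$ small and then $C$ large contradicts $k\le(1-\xi)k_c$.

For the second claim, enlarge the team by at most a constant factor so that Lemma 5 applies. On $[0,T_0]$ the lemma gives $D-a-4=O(k(1+\sqrt{t_f}))$. Hence $D^2/k^2=O(t_f)$. Also $t_f\ge D$, and the two bounds give the claim. ∎

For fixed $\rho/r\in(0,\frac12)$ and $R/r$, Theorems 1 and 2 together give
$$
k^\star=(1+o(1))\,\frac{\pi\ln(D/a)}{\Phi(r/\rho)}\qquad\text{as } a/r\to\infty \text{ and } D/a\to\infty .
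$$
In the same regime, $T^\star(k)$ is within a constant factor of $T_k$ for all $k\ge(1+\xi)k_c$.

## VI. Other Speeds and Capture Radii

We now let the escorts have top speed $v_E$, while the leader and pursuers keep speed $v$. The case $v_E=v$, $\rho=0$ corresponds to the point capture of [1].

**Proposition 1 (Noncritical Regimes).** *There is a constant $C$, depending only on $v_E/v$, $\rho/r$, and $R/r$, with the following properties.*

1. *Suppose $v_E>v$ and $\rho<r/2$, or $v_E=v$ and $\rho=0$. If $a\ge Cr$, a single plan with one escort is safe for every field, does not lose the escort, and has $t_f\le CD/v$.*
2. *Suppose $v_E<v$, or $v_E=v$ and $\rho>r/2$. If $a\ge2r$ and $D\ge2a$, then $k^\star\ge D/(Cr)$.*

*Proof of part 1.* Choose $2<y<Y$ with $\rho\le1/Y$. The escort runs at speed $1+\sigma$ on a ring of large fixed radius $A\le a-1$. We take $\sigma>0$ small if $v_E>1$, and $\sigma=0$ otherwise. The leader moves to the goal at speed $\delta(y)/(2\pi A)$, which takes time $O(D)$. As $\sigma\to0$ and $A\to\infty$, we have $\kappa=(1+o(1))/A$. By Lemma 4, every engagement has $W<Y$, and hence $|s|<\sqrt Y$.

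We claim that $d=o(A)$ as long as $|s|\le\sqrt Y$. For $\sigma=0$ this follows from $d\le1$. For $\sigma>0$, equation (2) gives
$$
\dot d\le\sigma,\qquad2\dot d\le3\sigma-d^2\dot\theta^2 .
$$
On an interval of length $8\pi A$, the angle $\psi$ grows by at least $4\pi$, so $\theta$ grows by at least $2\pi$. Thus $\int\dot\theta^2\ge\pi/(2A)$. If $d\ge7\sqrt\sigma A$ throughout the interval, then $d$ has a net decrease on it. It follows that $d\le\max\{1,7\sqrt\sigma A\}+16\pi\sigma A$, which proves the claim.

Since $d\kappa=o(1)$, equation (4) shows that $|s|$ decreases at $|s|=\sqrt Y$. Both bounds therefore persist, and the leader is safe. If $\sigma=0$, then $W$ stays finite by (4), so $d>0$. If $\sigma>0$, then at $W=Y$ we have $d\le2$ and $\dot W\le(\kappa\sqrt Y-\sigma/2)W$. This is negative once $A$ is large relative to $1/\sigma$. Hence $W<Y$ and $d>\rho$ throughout.

*Proof of part 2.* Use the field $\mathcal F$ with $h=1/2$. We show that the pursuers engaged by one escort start in $O(1)$ discs of radius $O(1)$. If $v_E<1$, this holds because the escort is captured within time $1/(1-v_E)$ of its first engagement.

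If $v_E=1$ and $Y=1/\rho<2$, put $\beta=1/Y-1/2>0$. Choose $\Lambda$ large and then $\epsilon$ small. Mark the escort's first engagement and its final time. Mark also each time at which $1/d$ for its first follower has grown by a further small constant. There are $O(1)$ marks. If the constant is small enough, Lemma 1 shows that the escort's motion is straight to within $\epsilon$ on every window of length $2\Lambda$ between marks.

An engagement at a time $\tau$ more than $\Lambda$ from all marks would have $\mathbf u^\top\mathbf w\le-\beta$, by Lemma 2. At time $\tau-\beta$, the escort would then have been within
$$
\|\mathbf w+\beta\mathbf u\|+\epsilon\le\sqrt{1-\beta^2}+\epsilon<1
$$
of the dormant pursuer, which is impossible. So every engagement occurs within time $\Lambda$ of a mark, as required.

Every point of the leader's path with norm in $[a+1,D]$ is within $h$ of a field point, and that pursuer must have been engaged. These points of the path are therefore covered by $O(k)$ discs of radius $O(1)$. Hence $D-a-1=O(k)$. ∎

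## VII. Numerical Values

The table evaluates the constant in Theorems 1 and 2. The last column is the increase in $k_c$ when $D$ is multiplied by ten. These are asymptotic rates computed from the formula for $\Phi$. We have not estimated how large $a$ and $D$ must be for them to be accurate.

| $\rho/r$ | $\Phi(r/\rho)$ | $\pi/\Phi$ | Escorts per tenfold distance |
|---|---|---|---|
| 0.20 | 0.287 | 10.9 | 25.2 |
| 0.10 | 1.855 | 1.69 | 3.90 |
| 0.05 | 6.804 | 0.462 | 1.06 |
| 0.02 | 26.57 | 0.118 | 0.272 |

## VIII. Conclusion

For equal speeds, a capture radius in $(0,r/2)$, and a large clear starting disc, we determined the asymptotic number of escorts needed against the worst field of sensing-limited pure pursuers. We also determined the order of the minimum time above that threshold. Knowledge of the field and willingness to lose escorts improve neither the leading term of the first quantity nor the order of the second.

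Several questions remain. The constant in the minimum-time law is unknown, as is the order of $k^\star$ at $\rho=r/2$. Our lower bounds assume that a pursuer stays with the escort that engaged it, and handing followers from one escort to another might change them. Finally, the proofs are planar, and the corresponding laws in three dimensions are open.
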